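\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\X{\mathcal X}
\def\Z{\mathbb Z}
\def\R{\mathcal R}
\def\E{\mathbb E}
\def\En{\mathcal E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Predicting every process that has an asymptotically accurate
reversible hidden Markov predictor is possible in two dimensions
but not in three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that a finite-alphabet source is forecast, with vanishing average
Kullback--Leibler error, by some unknown stationary hidden Markov chain with
countably many states. It is known that no single predictor succeeds on all
such sources. We ask what happens if the hidden chain is reversible and moves
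along the edges of a given graph. For an infinite connected vertex-transitive
graph of finite degree, a universal predictor turns out to exist if and only
if the graph is recurrent. In particular, it exists for $\Z$ and $\Z^2$, but
not for $\Z^3$. This follows from a necessary and sufficient condition that
also covers trees and planar graphs of bounded degree. For alphabets of at
least ten letters we also find the minimax cumulative error on the hidden
chains themselves: its order is $\sqrt n\log n$ on $\Z$ and
$n\log\log n/\log n$ on $\Z^2$.
\end{abstract}

\section{Introduction}
A model can be useful for forecasting without being true. To express this,
one associates with a family $\mathcal C$ of time-series distributions the
larger family $\mathcal C^+$ of all sources on which some member of
$\mathcal C$ has vanishing prediction error \cite{R11}. These sources need
not be stationary. One would like to have a single predictor that works for
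all of them.

For hidden Markov models, D.~Ryabko and B.~Ryabko \cite{RR15} placed the
boundary between finitely many states, where such a predictor exists, and
countably many, where it does not. Their counterexample is a clock. The hidden
chain runs through the states $1,2,3,\dots$, with rare restarts, and reads out
a sequence written on them. Since any sequence can be written there, every
deterministic sequence has an accurate predictor in the family.

A clock depends on a direction of time, whereas many chains in use have none.
Random walks on weighted graphs, birth-and-death chains and physical systems
in equilibrium are all reversible. Does the impossibility survive if the
hidden chain has to be reversible?

We show that this depends on the geometry of the state space. Let the chain
move along the edges of a connected graph $G$ of bounded degree, with
arbitrary reversible transition probabilities and arbitrary outputs. If $G$ is
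vertex-transitive, then a universal predictor exists exactly when the simple
random walk on $G$ is recurrent. Thus, on lattices the boundary is P\'olya's.
The hidden chains themselves are positive recurrent in every dimension; what
matters is how many different states they can visit in $n$ steps on events
that are not exponentially unlikely. In the plane this number is $o(n)$, so
the relevant parameters can be learned. In space it can be linear in $n$, and
each new state can carry new information.

Outside the transitive case recurrence is not enough. We give the exact
condition for all graphs of bounded degree that have at most exponentially
many connected induced subgraphs of each size, up to isomorphism. The negative
part requires random sources: all deterministic sequences that are predicted
by reversible chains have a common predictor (Section~\ref{s:tight}).

\noindent{\bf Prior work.} The set of all stationary sources has a universal
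predictor \cite{BR88}, though without any universal rate \cite{Shields}. The
problem of predicting $\mathcal C^+$ was introduced in \cite{R11} and solved
there for finite-memory processes; the monograph \cite{R20} calls it the
middle case. The closest work is \cite{RR15}, which proves the negative result
above and points out that the positive one extends to finite-state hidden
Markov chains. Our results go past both: the positive one allows infinitely
many states, and the negative one holds for a much smaller family. For the
rates, a point of comparison is the order $\sqrt n$ found in \cite{CS} for
renewal processes.

The labels seen by a random walk have been studied with a different aim, that
of distinguishing or reconstructing the labelling; see, e.g., \cite{BK}. Our
counterexamples are of this general type. Several of our tools are standard:
the Dirichlet principle and $h$-transforms \cite{LP,Woess}, the localization
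of quadratic forms and the Feynman--Kac bound used for Schr\"odinger operators
\cite{CFKS}, and chaining. Condition \eqref{e:even} below resembles Yu's
property~A \cite{Yu}, with a different normalization.

\section{Preliminaries}
The alphabet $\X$ is finite and contains $0$ and $1$. Sources and predictors
are probability measures on $\X^\infty$. We abbreviate $x_1,\dots,x_n$ to
$x_{1..n}$, and logarithms are binary. The cumulative Kullback--Leibler (KL)
error of $\rho$ on $\mu$ is
$$
d_n(\mu,\rho):=\E_\mu\log\frac{\mu(x_{1..n})}{\rho(x_{1..n})};
$$
it is nondecreasing in $n$. As in \cite{R20}, $\rho$ {\em predicts} $\mu$ if
$d_n(\mu,\rho)/n\to0$. (A lower limit is used in \cite{RR15}; see
Section~\ref{s:other}.) The set of sources predicted by at least one member of
$\mathcal C$ is denoted $\mathcal C^+$.

If distributions $Q,Q'$ on a countable set have KL divergence at most $D$,
then every bounded function $g$ and every event $A$ satisfy the standard
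inequalities
\begin{align}
\E_Q\, g&\le D+\log\E_{Q'}2^g,\label{e:dv}\\
D&\ge -Q(A)\log Q'(A)-1.\label{e:event}
\end{align}

Throughout, $G$ is an infinite connected graph with vertex set $V$ and degrees
at most $\Delta$. The ball of radius $r$ around $u$ is $B(u,r)$. A {\em path}
is a sequence of vertices in which consecutive ones are adjacent; it may
revisit vertices. The graph is {\em recurrent} if its simple random walk is.

A {\em chain on $G$} is a Markov chain whose states are vertices of $G$ and
which at each step stays in place or moves to a neighbour. It is
{\em reversible} if its transition matrix $P$ and its stationary probability
distribution $\pi$ make the {\em conductances} $c(u,v):=\pi(u)P(u,v)$
symmetric. Let $\R(G)$ be the set of processes obtained by running an
irreducible reversible chain $Z_1,Z_2,\dots$ on $G$ from $\pi$, and drawing
each $x_i$ independently from a distribution that depends on $Z_i$. All these
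processes are stationary and ergodic.

For a reversible chain, $P$ is a self-adjoint contraction of $\ell^2(\pi)$.
Its Dirichlet form is
$$
\En(g):=\langle g,g-Pg\rangle_\pi
=\sum_{\text{edges }vw}c(v,w)(g(v)-g(w))^2.
$$
Let $e_r(u)$ be the probability that the chain started at $u$ leaves $B(u,r)$
before it is at $u$ again. The Dirichlet principle \cite[Ch.~2]{LP} says that
\begin{equation}\label{e:dir}
\pi(u)e_r(u)=\min\En(g),
\end{equation}
where $g$ ranges over functions that equal $1$ at $u$ and vanish outside
$B(u,r)$. The minimum is attained with $0\le g\le1$.

Call $G$ {\em evenly recurrent} if for every $\epsilon>0$ there are a radius
$r$ and functions $f_u:V\to[0,1]$, $u\in V$, such that $f_u(u)=1$, $f_u$
vanishes outside $B(u,r)$, and
\begin{equation}\label{e:even}
\sum_{u\in V}(f_u(v)-f_u(w))^2\le\epsilon
\quad\text{for every edge }vw.
\end{equation}
The usual criterion for recurrence fixes $u$ and sums over the edges; here we
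fix the edge and sum over $u$.

Finally, call $G$ {\em small} if, for some $C$ and all $k$, it has at most
$C^k$ non-isomorphic connected induced subgraphs with $k$ vertices. Walking
around a spanning tree shows that a given vertex lies in at most $\Delta^{2k}$
connected sets of size $k$. Hence vertex-transitive graphs are small. So are
planar graphs \cite{Turan}, including trees.

\section{Main result}
\begin{theorem}\label{th:main}
Let $G$ be an infinite connected graph of bounded degree.

(i) If $G$ is small and evenly recurrent, then there is a predictor $\rho$
that predicts every $\mu\in\R(G)^+$.

(ii) If $G$ is not evenly recurrent, then there is $\delta>0$ such that for
every predictor $\rho$ some $\mu\in\R(G)^+$ satisfies
$\limsup_n d_n(\mu,\rho)/n\ge\delta$. The member of $\R(G)$ that predicts
$\mu$ can be taken to be a deterministic binary function of its chain.
\end{theorem}

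\begin{corollary}\label{c:trans}
If $G$ is also vertex-transitive, then $\R(G)^+$ has a universal predictor if
and only if $G$ is recurrent. For $G=\Z^d$ this means $d\le2$.
\end{corollary}

Part (i) is proved in Section~\ref{s:pos}, part (ii) in Sections
\ref{s:hide} and~\ref{s:neg}, and the corollary in Section~\ref{s:trans}.

\subsection{The predictor}\label{s:pos}
Let $R_n$ be the number of distinct states among $Z_{1..n}$. We first bound it
under any distribution that is not too far from that of a reversible chain.

\begin{lemma}\label{l:range}
Suppose that \eqref{e:even} holds with $\epsilon\le1$ and radius $r$, and let
$b:=\max_u|B(u,r)|$. If a distribution $Q$ of $Z_{1..n}$ has KL divergence at
most $D$ from that of a stationary reversible chain on $G$, then
$$
\E_Q R_n\le 8\epsilon n+9b(D+1).
$$
\end{lemma}
\begin{proof}
Write $e:=e_r$, and take $\phi\in\ell^2(\pi)$. By \eqref{e:dir},
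$\pi(u)e(u)\phi(u)^2\le\En(f_u\phi)$. For each edge $vw$ between states,
\eqref{e:even} and $\sum_u f_u(w)^2\le b$ give
\begin{multline*}
\sum_u\big(f_u(v)\phi(v)-f_u(w)\phi(w)\big)^2\\
\le 2\epsilon\phi(v)^2+2b(\phi(v)-\phi(w))^2.
\end{multline*}
Multiplying by $c(v,w)$ and summing over the edges, we obtain
$\langle\phi,e\phi\rangle_\pi\le2\epsilon\|\phi\|_\pi^2+2b\En(\phi)$.
Put $t:=1/(4b)$. Since $2^{-te}\ge1-te$ and $2t\epsilon\le1/2$,
\begin{align*}
\langle\phi,2^{-te}\phi\rangle_\pi
&\ge(1-2t\epsilon)\|\phi\|_\pi^2-\tfrac12\En(\phi)\\
&\ge(1-2t\epsilon)\langle\phi,P\phi\rangle_\pi.
\end{align*}
Let $L$ be multiplication by $2^{te/2}$. The operator $LPL$ is self-adjoint
and has nonnegative entries, so its norm is the supremum of its quadratic form
on unit vectors. Hence $\|LPL\|\le(1-2t\epsilon)^{-1}\le2^{4t\epsilon}$. For
$S:=\sum_{i\le n}e(Z_i)$, the stationary chain therefore satisfies
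$$
\E\,2^{tS}=\langle L1,(LPL)^{n-1}L1\rangle_\pi\le2^{t+4t\epsilon n}.
$$
By \eqref{e:dv}, $\E_QS\le4bD+1+4\epsilon n$.

Next we pass from escape probabilities to actual escapes. Colour $V$ greedily
with $b$ colours so that vertices of the same colour are more than $r$ apart.
Each visit to a vertex $u$ starts a {\em trial}, which fails when the chain is
at $u$ again and succeeds if it leaves $B(u,r)$ first. Let $N_j$ count the
trials at vertices of colour $j$ that have succeeded by time $n$, and let
$S_j$ be the part of $S$ contributed by this colour. A trial is over by the
time the next one of the same colour starts, and its conditional probability
of success is $e(u)$. As $1+e(u)\le2^{2e(u)}$, the strong Markov property
gives $\E\,2^{N_j-2S_j}\le1$. Thus $\E_QN_j\le D+2\E_QS_j$ by \eqref{e:dv}.

If $u$ has been visited and $Z_n\notin B(u,r)$, then the last trial at $u$ has
succeeded. So $R_n\le b+\sum_jN_j$ and $\E_QR_n\le b+bD+2\E_QS$, which proves
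the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
A {\em model} of size $k$ and precision $m$ consists of a connected induced
$k$-vertex subgraph of $G$ (one from each isomorphism class), an initial
vertex, and, at each vertex, a weight from $\{1,\dots,m+1\}$ for each letter
and each move, staying included. Normalizing the weights turns the model into
a finite hidden Markov process. Let $\rho_{k,m}$ be the average of these at
most $kC^k(m+1)^{k(\Delta+1+|\X|)}$ processes, and set
$$
\rho:=\sum_{k,m\ge1}\frac{2^{-k}}{m(m+1)}\,\rho_{k,m}.
$$

Take $\nu\in\R(G)$, and use the same letter for the joint distribution of
states and outputs. Fix a connected set $U$ of $k$ states and $o\in U$. Giving
each transition within $U$, and each output, the weight $1+\lfloor mp\rfloor$,
where $p$ is its true probability, produces a model in which its probability
is at least $pm/(m+\Delta+1+|\X|)$. Hence
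\begin{multline*}
\nu\big(x_{1..n},\,\{Z_1,\dots,Z_n\}=U\mid Z_1=o\big)\\
\le2^{an/m}(m+1)^{ak}\rho(x_{1..n}),
\end{multline*}
where $a$ depends only on $G$ and $\X$. Divide by
$(2\Delta^2)^k(m+1)^{ak}$ and sum over $U\ni o$. After enlarging $a$, we get
\begin{equation}\label{e:code}
\sum_{z_{1..n}}\frac{\nu(z_{1..n},x_{1..n}\mid Z_1=o)}{(m+1)^{aR_n}}
\le2^{an/m}\rho(x_{1..n}).
\end{equation}
Averaging over $o$ and applying Jensen's inequality yields
$$
\log\frac{\nu(x_{1..n})}{\rho(x_{1..n})}
\le\frac{an}m+a\log(m+1)\,\E_\nu(R_n\mid x_{1..n}).
$$
Now let $\mu$ be any source with $D:=d_n(\mu,\nu)<\infty$. Draw $x_{1..n}$
from $\mu$ and then $Z_{1..n}$ from $\nu(\cdot\mid x_{1..n})$. By the data
processing inequality, Lemma~\ref{l:range} applies to the resulting
distribution of $Z_{1..n}$. Consequently,
\begin{multline}\label{e:bound}
d_n(\mu,\rho)\le D+an/m\\
+a\log(m+1)\big(8\epsilon n+9b(D+1)\big).
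\end{multline}
If $\nu$ predicts $\mu$, divide by $n$ and let $n\to\infty$, then
$\epsilon\to0$, and then $m\to\infty$.
\end{proof}

\subsection{Hiding information in holding times}\label{s:hide}
Let $I\subset V$ be an independent set, that is, one without adjacent
vertices. States in $I$ will output $1$, and all others $0$. Given
$\xi\in\{1,\dots,q\}^I$, we {\em slow down} a path $z=z_{1..\ell}$ by
repeating each $z_i\in I$ a random number $H_i\ge1$ of times. The $H_i$ are
independent and geometric, with mean $16^{\xi_u}$ when $z_i=u$.

For a chain that never stays in place, this amounts to replacing $P(u,\cdot)$
with
\begin{equation}\label{e:slow}
(1-a_u)\delta_u+a_uP(u,\cdot),
\end{equation}
where $a_u=16^{-\xi_u}$ on $I$ and $a_u=1$ elsewhere. Any change of the form
\eqref{e:slow} with $\inf_u a_u>0$ preserves reversibility, the new stationary
distribution being proportional to $\pi(u)/a_u$.

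Given $\theta>0$, choose $q$ with $q^{\theta/4}\ge16\Delta$ and put
$T:=4\cdot16^q$. A vertex $u\in I$ is {\em revealed} if at its first
occurrence $z_i$ we have $16^{\xi_u}/4<H_i\le4\cdot16^{\xi_u}$. The pair
$(z,H)$ is {\em legible} if it reveals at least $\theta\ell/4$ vertices and
its output has length at most $T\ell$. Fix the initial vertex $z_1$, and let
$A_{\xi,\ell}\subset\X^{T\ell}$ consist of the words that begin with the
output of a legible pair.

\begin{lemma}\label{l:hide}
For all $\ell\ge\ell_0(\theta,\Delta)$ the following hold.

(a) For every $\xi$, if $z$ visits at least $\theta\ell$ distinct vertices of
$I$, then $(z,H)$ is legible with probability at least $1/2$.

(b) If the $\xi_u$ are independent and uniform, then every distribution
$\lambda$ on $\X^{T\ell}$ satisfies
$\E_\xi\lambda(A_{\xi,\ell})\le4^{-\ell}$.
\end{lemma}
\begin{proof}
A geometric variable with mean $h$ is at most $h/4$ with probability at most
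$1/4$, and exceeds $4h$ with probability at most $1/4$. So the visited
vertices of $I$ are revealed independently, each with probability at least
$1/2$. By Chebyshev's inequality, enough of them are revealed with probability
at least $3/4$ when $\ell$ is large. By Markov's inequality, the output is too
long with probability at most $1/4$. This proves (a).

For (b), fix a word $y$. Since $I$ is independent, the $H_i$ are the lengths
of the runs of ones in the output. So a pair $(z,H)$ whose output is a prefix
of $y$ is determined by $z$ and the length of this prefix, and there are at
most $T\ell\Delta^\ell$ such pairs. A given pair reveals a given vertex $u$
for at most one value of $\xi_u$. Thus $y\in A_{\xi,\ell}$ with probability at
most $T\ell\Delta^\ell2^\ell q^{-\theta\ell/4}\le T\ell\,8^{-\ell}$, which is
at most $4^{-\ell}$ for large $\ell$.
\end{proof}

\subsection{Graphs that are not evenly recurrent}\label{s:neg}
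To use Lemma~\ref{l:hide} we need paths that visit many vertices and whose
total stationary probability is not exponentially small, even though their
initial vertex is fixed. The last requirement is the difficult one, since the
stationary distribution may be spread over a very large set. We meet it by
finding closed paths.

\begin{lemma}\label{l:loops}
If $G$ is not evenly recurrent, there is $\theta>0$ with the following
property. For every $\eta>0$ and every finite $F\subset V$ there are
arbitrarily large $\ell$ for which one can find a finite irreducible
reversible chain on $G$ that has no states in $F$ and never stays in place, an
edge $oo'$, an independent set $I\ni o'$, and a set $\Gamma$ of paths
$z_{0..\ell}$, such that

(a) every path in $\Gamma$ has $z_0=z_\ell=o$ and $z_1=o'$, visits at least
$\theta\ell$ distinct vertices of $I$, and leaves $o$ at most $\sqrt\ell$
times;

(b) the stationary probability of $\Gamma$ is at least $2^{-2\eta\ell}$.
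\end{lemma}
\begin{proof}
Choose $\epsilon\le1$ for which \eqref{e:even} cannot be achieved with any
radius, and put $\gamma:=\epsilon/8$. Let $r$ be large. Call a path of $r$
steps {\em good} if it avoids $F$ and visits at least $\gamma r$ vertices.

{\em Step 1: good paths.} Fix $r'\ge r$. The families $(f_u)$ of
$[0,1]$-valued functions with $f_u(u)=1$ and $f_u=0$ outside $B(u,r')$ form a
compact convex set in the product topology. For each edge, the left side of
\eqref{e:even} is a convex continuous function of finitely many coordinates.
By compactness, some finite set of the constraints \eqref{e:even} is already
inconsistent. By the minimax theorem, there are probability weights $p_{vw}$
on these edges such that the weighted average of their left sides is at least
$\epsilon$ for every family. Consider the finite, possibly reducible, chain
with $c(v,w):=p_{vw}/2$. Minimizing over each $f_u$ and using \eqref{e:dir},
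we get
$$
\sum_u\pi(u)e_{r'}(u)\ge\epsilon/2.
$$
The test function $(1-\dist(u,\cdot)/r')^+$ shows that each term is at most
$(r')^{-2}$. For $r'$ large enough, the vertices more than $r$ away from $F$
therefore contribute at least $2\gamma$.

Run the chain from $\pi$. Mark time $i$ if $\dist(Z_i,F)>r$ and $Z_i$ is not
revisited during the next $r$ steps. Each time is marked with probability at
least $2\gamma$. So with probability at least $\gamma$, a fraction at least
$\gamma$ of the times $0,\dots,r$ is marked, and then $Z_{0..r}$ is good.

Let $W(u,v):=c(u,v)/\sqrt{\pi(u)\pi(v)}$ for states $u,v\notin F$. This is a
finite symmetric matrix of Euclidean operator norm at most $1$. The
{\em weight} $W(z)$ of a path is the product of the entries of $W$ along it.
Let $K_1(u,v)$ be the total weight of good paths from $u$ to $v$. Then
$\|K_1\|\ge\langle\sqrt\pi,K_1\sqrt\pi\rangle\ge\gamma$.

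{\em Step 2: closing the paths.} Call a closed path of $\ell$ steps
{\em rich} if it visits at least $\gamma\ell/4$ vertices. Let $J_\ell$ be the
diagonal matrix of total weights of such paths, indexed by their initial
vertex. We claim that $\|J_\ell\|\ge2^{-\eta\ell}$ for some $\ell\ge r$.
Suppose not. The argument that follows is of the kind used to count words
avoiding rare patterns.

Split a path of $kr$ steps into $k$ blocks of $r$ steps. Call it {\em proper}
if all blocks are good and non-consecutive blocks have no common vertices. Let
$K_k$ be the matrix of total weights of proper paths, with $K_0$ the identity.
It is symmetric, and it vanishes for large $k$ because there are finitely many
states. Put $\tau:=2/\gamma$ and $M:=\max_k\tau^k\|K_k\|$. Then $M\ge2$; fix
$k\ge1$ that attains the maximum.

Consider a path counted in $K_k^2$ but not in $K_{2k}$. For some $i,j\ge1$
with $i+j\ge3$, the $i$th block to the left of its midpoint meets the $j$th
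block to the right. Choose $i+j$ minimal. The $h:=i+j-2$ blocks strictly
between these two form a proper path, so they visit at least
$\lceil h/2\rceil\gamma r\ge\gamma(h+2)r/4$ vertices. The closed path between
the two occurrences of the common vertex has between $hr$ and $(h+2)r$ steps,
and hence is rich. Thus, entrywise,
$$
K_k^2\le K_{2k}+\sum_{i,j}\sum_{s,t=0}^r
K_{k-i}W^sJ_{(i+j)r-s-t}W^tK_{k-j},
$$
with $1\le i,j\le k$ and $i+j\ge3$. The index of $J$ is at least
$(i+j)r/3\ge r$. All the matrices are nonnegative, so we may take norms.
Multiplying by $\tau^{2k}$ gives
$$
M^2\le M+M^2(r+1)^2\sum_{i,j\ge1}\big(\tau2^{-\eta r/3}\big)^{i+j}.
$$
If $r$ is large in terms of $\gamma$ and $\eta$, the last term is at most
$M^2/4$. This contradicts $M\ge2$ and proves the claim.

{\em Step 3: choosing $o,o'$ and $I$.} We now have rich closed paths of $\ell$
steps, with a common initial vertex and total weight at least $2^{-\eta\ell}$.
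Among the first $\lceil\sqrt\ell\rceil$ distinct vertices of such a path, one
is left at most $\sqrt\ell$ times. Shift the path cyclically so that it starts
there. This map preserves weights and is at most $\ell$-to-one, and there are
$2^{O(\sqrt\ell)}$ possibilities for the first edge of the image. Also
partition $V$ into $\Delta+1$ independent sets; each path visits at least
$\gamma\ell/(4\Delta+4)$ vertices of one of them.

By the pigeonhole principle, some set $\Gamma$ of shifted paths, of weight at
least $2^{-\eta\ell-O(\sqrt\ell)}$, shares both the first edge $oo'$ and this
independent set. Obtain $I$ from the latter by adding $o'$ and removing its
neighbours. For large $r$, (a) holds with $\theta:=\gamma/(8\Delta+8)$.

{\em Step 4: the chain.} Put $\sigma:=1-1/\ell$ and
$\phi:=\sum_{t\ge0}(\sigma W)^t1_o$. Then $\phi(o)\ge1$, $\|\phi\|\le\ell$ and
$\sigma W\phi\le\phi$. On the vertices where $\phi>0$, take the chain with
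conductances $\phi(u)W(u,v)\phi(v)/\langle\phi,W\phi\rangle$. The stationary
probability of $z\in\Gamma$ equals
$$
\frac{W(z)\phi(o)^2}{\langle\phi,W\phi\rangle}
\prod_{i=1}^{\ell-1}\frac{\phi(z_i)}{(W\phi)(z_i)}
\ge\frac{W(z)\sigma^{\ell-1}}{\ell^2}\ge\frac{W(z)}{3\ell^2}.
$$
Summing over $\Gamma$ gives (b) when $r$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Take $\theta$ from Lemma~\ref{l:loops} and the corresponding $q,T$ from
Section~\ref{s:hide}. Given $\rho$, we build $\mu$ from independent binary
segments. The $k$th segment ends at time $n_k$, where $n_0:=0$.

At stage $k$, apply Lemma~\ref{l:loops} with $\eta:=1/(k(n_{k-1}+1))$ and with
$F$ the set of states used at earlier stages. Take $\ell=\ell_k$ so large that
$\ell\ge\max\{k^2,n_{k-1},16^q,\ell_0\}$ and $\ell\le2^{\eta\ell}$. Put
$n_k:=n_{k-1}+(T+1)\ell$. By Lemma~\ref{l:hide}(b), with initial vertex $o'$,
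we can fix $\xi$ such that the last $T\ell$ symbols of $x_{1..n_k}$ form a word
of $A_{\xi,\ell}$ with $\rho$-probability at most $4^{-\ell}$.

Run the chain from $z_0=o$ and slow down $z_{1..\ell}$. Condition on the event
that $z_{0..\ell}\in\Gamma$ and the resulting pair is legible; by
Lemma~\ref{l:hide}(a) this event has probability at least
$2^{-2\eta\ell-1}$. Pad the output with zeros to length $T\ell$, and denote the
distribution of the padded word by $\lambda_k$. The $k$th segment of $\mu$
consists of $\ell$ zeros followed by a word drawn from $\lambda_k$. This word
always lies in $A_{\xi,\ell}$, so by \eqref{e:event}
$$
d_{n_k}(\mu,\rho)\ge2\ell-1\ge n_k/(T+2).
$$

It remains to find $\nu\in\R(G)$ that predicts $\mu$. Slow down the chain of
stage $k$ as in \eqref{e:slow}, except that $a_o:=1/\ell$. Denote the result by
$(\pi_k,P_k)$ and its stationary output by $\nu_k$. Before slowing down we had
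$c(o,o')\ge2^{-2\eta\ell}$, by Lemma~\ref{l:loops}(b). Hence $\pi_k(o)$,
$\pi_k(o')$ and all four transition probabilities within $\{o,o'\}$ are at
least $2^{-3\eta\ell}$. Note that $o$ outputs $0$ and $o'$ outputs $1$.

Let $n_k\le n\le n_k+\ell_{k+1}$. A word $x_{1..n}$ of positive
$\mu$-probability has the form $y\,0^\ell w\,0\cdots0$, where $y$ has length
$n_{k-1}$ and $\mu(x_{1..n})\le\lambda_k(w)$. The chain can produce it by
spelling $y$ on $\{o,o'\}$, waiting at $o$, following a legible pair with
padded output $w$, and waiting at $o$ again. Spelling $y$ and arriving at $o$
has probability at least $2^{-3\eta\ell(n_{k-1}+1)}=2^{-3\ell/k}$. Each step of
waiting contributes a factor $1-1/\ell$, and each later departure from $o$ an
extra factor $1/\ell$. Summing over the legible pairs,
$$
\nu_k(x_{1..n})\ge2^{-3\ell/k}(1-1/\ell)^n\ell^{-\sqrt\ell}\,
2^{-2\eta\ell-1}\lambda_k(w).
$$
Therefore, for these $n$,
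\begin{equation}\label{e:stage}
d_n(\mu,\nu_k)\le5\ell/k+2n/\ell+\sqrt\ell\log\ell+1.
\end{equation}

The chains of different stages have disjoint sets of states. Join them into
one chain, with conductances proportional to
$$
\sum_k2^{-k}\pi_k(u)P_k(u,v)+c'(u,v).
$$
Here $c'$ is symmetric, positive exactly on the edges of $G$, of total mass at
most $1$, and so small that $\sum_vc'(u,v)\le2^{-k}\pi_k(u)/\ell_k$ for every
state $u$ of stage $k$. Keep the outputs, and let unused vertices output $0$.
This defines $\nu\in\R(G)$. Its stationary distribution is at least
$2^{-k-1}\pi_k$, and its transition probabilities are at least
$(1-1/\ell_k)P_k$. Hence
$$
d_n(\mu,\nu)\le d_n(\mu,\nu_k)+k+1+2n/\ell_k.
$$
Together with \eqref{e:stage}, this gives $d_n(\mu,\nu)=o(n)$ on the intervals
$[n_k,n_k+\ell_{k+1}]$. The remaining large $n$ lie in the intervals
$[n_{k-1}+\ell_k,n_k]$, where $d_n\le d_{n_k}$ and $n_k\le(T+1)n$. So $\nu$
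predicts $\mu$.
\end{proof}

\subsection{Which graphs are evenly recurrent}\label{s:trans}
\begin{lemma}\label{l:growth}
(a) If $\max_u|B(u,r)|=O(r^2)$, then $G$ is evenly recurrent.

(b) Suppose that for some $\kappa>0$ there are arbitrarily large finite sets
$A\subset V$ such that $|A\cap B(v,s)|\ge\kappa(s+1)^3$ for all $v\in A$ and
all integers $0\le s\le\diam A$. Then $G$ is not evenly recurrent.
\end{lemma}
\begin{proof}
For (a), take
$$
f_u(v):=\left(1-\frac{\ln(1+\dist(u,v))}{\ln(1+r)}\right)^+.
$$
A vertex $u$ at distance $j\le r$ from the edge contributes at most
$((1+j)\ln(1+r))^{-2}$ to \eqref{e:even}, and the others contribute nothing.
Summing over dyadic ranges of $j$ gives $O(1/\log r)$.

For (b), suppose that \eqref{e:even} holds. Let $A_j$ be a maximal subset of
$A$ with mutual distances at least $2^j$, and let $h$ be the least integer with
$2^h>\diam A$. Thus $A_0=A$ and $A_h$ is a single point. For $j\ge1$ the balls
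of radius $2^{j-1}-1$ around the points of $A_j$ are disjoint, so
$|A_j|\le8^{1-j}|A|/\kappa$ for all $j\le h$. To each $v\in A_j$, $j<h$, assign
a parent in $A_{j+1}$ at distance less than $2^{j+1}$. Let $u_j\in A_j$ be the
successive ancestors of $u=u_0\in A$.

The map $v\mapsto(f_u(v))_u$ is $\sqrt\epsilon$-Lipschitz into $\ell^2(V)$.
Grouping the vertices $u$ according to $u_j$ and using the Cauchy--Schwarz
inequality twice, we get
$$
\sum_{u\in A}\big(f_u(u_j)-f_u(u_{j+1})\big)
\le2^{j+1}\sqrt{\epsilon|A||A_j|}.
$$
Summing over $j<h$ gives
$|A|-\max_v|B(v,r)|\le20\sqrt{\epsilon/\kappa}\,|A|$. Since $A$ can be
arbitrarily large, $\epsilon\ge\kappa/400$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:trans}]
By theorems of Gromov, Trofimov and Varopoulos (see \cite[Section~5]{Woess}), a
connected vertex-transitive graph of finite degree is either recurrent with
$|B(u,r)|=O(r^2)$, or transient with $|B(u,r)|\ge\kappa(r+1)^3$ for some
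$\kappa>0$ and all $r$. In the first case Lemma~\ref{l:growth}(a) and
Theorem~\ref{th:main}(i) apply.

In the second case let $A$ be a ball, $v\in A$ and $s\le\diam A$. Move
$\lfloor s/2\rfloor$ steps from $v$ towards the centre of $A$, stopping if it
is reached. The ball of radius $\lfloor s/2\rfloor$ around the resulting vertex
lies in $A\cap B(v,s)$. So Lemma~\ref{l:growth}(b) and
Theorem~\ref{th:main}(ii) apply.
\end{proof}

\subsection{Rates on lattices}
For $\Z^d$ both sides of the dichotomy can be made quantitative. In particular,
the logarithmic cumulative error of the clock in \cite{RR15} can be kept with
a reversible chain.

\begin{theorem}\label{th:rates}
(i) Let $d\ge3$. There is $\delta>0$ such that for every predictor $\rho$ there
are a source $\mu$ and $\nu\in\R(\Z^d)$ with $d_n(\mu,\nu)=O(\log n)$ and
$d_n(\mu,\rho)\ge\delta n$ for all large $n$.

(ii) The minimax error $\inf_\rho\sup_{\nu\in\R(\Z^d)}d_n(\nu,\rho)$ is
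$O(\sqrt n\log n)$ for $d=1$ and $O(n\log\log n/\log n)$ for $d=2$. If
$|\X|\ge10$, both orders are exact.
\end{theorem}
\begin{proof}
(i) Let $I$ be the set of points with odd sum of coordinates, and let $\mu$ be
the output of the simple random walk from the origin, slowed down by $\xi$. The
walk never returns with some probability $p>0$. Counting last visits, its first
$\ell\ge2$ positions contain on average at least $p\ell/3$ distinct points of
$I$. With $\theta:=p/6$, they therefore contain at least $\theta\ell$ such
points with probability at least $\theta$. By Lemma~\ref{l:hide}(a),
$\mu(A_{\xi,\ell})\ge\theta/2$ for large $\ell$. By Lemma~\ref{l:hide}(b) and
the Borel--Cantelli lemma, we can choose $\xi$ such that
$\rho(A_{\xi,\ell})\le2^{-\ell}$ for all large $\ell$. Then
$d_{T\ell}(\mu,\rho)\ge\theta\ell/2-1$ by \eqref{e:event}, and monotonicity
gives a linear bound for all large $n$.

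Put $\phi(u):=(1+|u|^2)^{-d}$. Take the chain with edge conductances
proportional to $\phi(u)\phi(v)$, slow it down by the same $\xi$, and let $\nu$
be its stationary output. Under $\mu$ and $\nu$, the word $x_{1..n}$ is
generated in the same way from the first $n$ positions $z_{1..n}$ of the path
before slowing down. So $d_n(\mu,\nu)$ is at most
$$
-\log\pi(0)+\E\sum_{i<n}\log\frac{P\phi(z_i)}{\phi(z_i)}-\E\log\phi(z_n),
$$
where $\pi$ is the stationary distribution behind $\nu$, while $P$ and $\E$
refer to the simple random walk. Taylor's formula gives
$P\phi(u)/\phi(u)=1+O((1+|u|^2)^{-1})$. The standard bound
$\max_uP^i(0,u)=O(i^{-d/2})$ gives $\E(1+|z_i|^2)^{-1}=O(1/i)$. As
$|z_n|\le n$, the total is $O(\log n)$.

(ii) Use \eqref{e:bound} with $D=0$. On $\Z$ the functions
$f_u(v)=(1-|u-v|/r)^+$ give $\epsilon=2/r$ and $b=2r+1$; take
$r=\lceil\sqrt n\rceil$ and $m=n$. On $\Z^2$ we have $\epsilon=O(1/\log r)$ and
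$b=O(r^2)$; take $r=\lceil n^{1/4}\rceil$ and $m=\lceil\log n\rceil$.

For the lower bounds, take the stationary simple random walk on
$\{-2n,\dots,2n\}^d$, which stays in place instead of leaving the box. At $u$
it outputs the residue of $u_1+2u_2$ modulo $5$ (with $u_2=0$ if $d=1$) and a
coin toss of bias $\xi_u$. Let the $\xi_u$ be independent and uniform on
$[0,1]$. The minimax error is at least the mutual information between $\xi$
and $x_{1..n}$. Given $Z_1$, whose entropy is $O(\log n)$, the residues
determine the path. So this information is at least
$\E\sum_ug(N_u)-O(\log n)$, where $N_u$ counts the visits to $u$ and
$g(N)\ge0$ is the information that $N$ tosses carry about a uniform bias. The
number of heads is uniform on $N+1$ values and its conditional entropy is at
most $\frac12\log N+O(1)$, so $g(N)\ge\frac12\log N-O(1)$.

With probability at least $1/4$ the walk starts in $\{-n,\dots,n\}^d$, and then
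the boundary plays no role. The probability of no return in $s$ steps has order
$s^{-1/2}$ for $d=1$ and $1/\log s$ for $d=2$ \cite{DE}. So the expected number
of points visited by time $n/2$ has order $\sqrt n$, respectively $n/\log n$.
Let $N:=\lfloor n^{1/4}\rfloor$, respectively
$N:=\lfloor\sqrt{\log n}\rfloor$. After the first visit to a point, the next
$N$ excursions from it all take at most $n/(2N)$ steps with probability tending
to $1$. Each of these points thus contributes at least a constant times
$\log N$ on average, as required.
\end{proof}

\subsection{The role of the assumptions}\label{s:tight}
Reversibility cannot be dropped in the plane. The clock of \cite{RR15} fits on
two adjacent rows of $\Z^2$: it advances along one and, instead of restarting
at once, walks back along the other. This only doubles the return time, so
every deterministic sequence still has an accurate predictor. On a tree, in
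contrast, every stationary chain is reversible, because the flows across each
edge must balance. For trees of bounded degree, Theorem~\ref{th:main} thus
needs no assumption of reversibility.

Transitivity cannot be dropped from Corollary~\ref{c:trans}. Attach to the
$k$th vertex of a ray a ball of radius $k$ of the $3$-regular tree. The
resulting tree is recurrent, but these balls satisfy Lemma~\ref{l:growth}(b),
so there is no universal predictor. Smallness is used only to count models, and
we make no claim about evenly recurrent graphs that are not small.

Deterministic sources could not have proved the negative results. For
$\nu\in\R(G)$ and a letter $a$, let $D_a$ be multiplication by the probability
of the output $a$, so that
$$
\nu(x_{1..n})=\langle1,D_{x_1}PD_{x_2}\cdots PD_{x_n}1\rangle_\pi.
$$
For every letter $b$, the operator $B:=PD_bP$ is a positive semidefinite
contraction. If $a\ne a'$ and $f,g$ are unit vectors, then
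$h:=D_a^{1/2}f+D_{a'}^{1/2}g$ has $\|h\|_\pi^2\le2$, and
$$
\langle D_a^{1/2}f,BD_{a'}^{1/2}g\rangle_\pi
\le\tfrac14\langle h,Bh\rangle_\pi\le\tfrac12.
$$
Let $N$ count the $i\le n-2$ with $x_{i+2}\ne x_i$. Using this bound at those
$i$ that have the more frequent parity gives $\nu(x_{1..n})\le2^{-N/2}$. So any
sequence predicted by a reversible chain has $N=o(n)$. Laplace's rule, applied
to the events $x_{i+2}\ne x_i$, predicts all such sequences.

\subsection{Other requirements on the predictor}\label{s:other}
In \cite{RR15}, prediction means that $\liminf_n d_n/n=0$. Inequality
\eqref{e:bound} holds for each $n$, and Theorem~\ref{th:rates}(i) concerns all
large $n$. Hence Theorem~\ref{th:main}(i), and the boundary between two and
three dimensions, hold under this definition too. For general graphs, we have
proved the negative part only for the definition with a limit.

One may also ask to do as well as every member of the family on every source,
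which is the hardest of the three problems in \cite{R11}. For $|\X|\ge3$ this
is impossible already on $\Z$. Given a sequence $x$, let state $j\ge1$ output
$x_j$, and take $c(j,j+1)$ proportional to $j^{-2}$. The chain steps right from
$j\ge2$ with probability at least $(j-1)^2/(2j^2)$, so its cumulative error on
$x$ is at most $n+2\log n+O(1)$. Yet any given predictor has error at least
$n\log3$ on the sequence that always takes its least likely letter. For these
alphabets, reversible chains on the line and in the plane are therefore
families for which the middle problem has a solution and the hardest one does
not.

\end{document}
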